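# On the Amortized Cost of Compressing Randomly Rotated States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study visible compression, with vanishing error, of many independent samples from an ensemble of mixed quantum states. Randomly rotated projections are known to be incompressible in the one-shot setting unless the parties share entanglement. We ask how much of this survives when the samples are compressed together.

For the ensemble of Haar-random rotations of an arbitrary $m$-dimensional state, we determine every supporting line of the trade-off between the communication and entanglement rates, up to an additive term of $\mathrm O(\log\log m)$. The answer is an explicit function of the spectrum. We obtain it for pure shared states, measured by entanglement entropy, and for arbitrary shared states, measured by squashed entanglement.

The formula has a threshold at half the dimension. If the state has rank at most $m/2$, the rate without any shared resource is exactly $\log m$. For a normalized projection of rank $rm$ with $r>1/2$, it falls to $2(1-r)\log m$, up to the error term above. With shared randomness, the rate for any state is its infidelity with the completely mixed state times $\log m$, again up to this term. We also give an explicit ensemble of $2m^2$ states, for $m$ a power of two, with one bit of Holevo information and unassisted rate exactly $\log m$.

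## 1 Introduction

### 1.1 Amortized visible compression

Consider two parties, Alice and Bob, and an ensemble of states $\rho_X$ on $\mathbb C^m$, indexed by a random variable $X$. In *visible compression*, Alice learns $X$ and sends Bob a quantum message, from which he prepares an approximation to $\rho_X$. They may be helped by a state shared in advance.

Jain, Radhakrishnan, and Sen [15] introduced a hard ensemble for this task. It is obtained by drawing several random orthonormal bases, splitting each into $k$ equal parts, and taking the uniform mixture over each part. Its Holevo information is only $\log k$. Nevertheless, Bab Hadiashar and Nayak [3] proved that the communication and entanglement costs of compressing one sample add up to $\log m-\mathrm O(1)$, for constant error and suitable parameters. Kundu and Lalonde [17] strengthened this for the ensemble of all normalized projections of rank $rm$. In particular, for every fixed $r<1$ and small constant error, one sample requires $\log m-\mathrm O(1)$ qubits in the absence of a shared state.

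Now suppose Alice receives $t$ independent samples, with $t$ growing and $m$ fixed. Does each sample still cost $\log m$? The one-shot proofs do not answer this. They exploit the fact that a subspace chosen by Bob is nearly unbiased with respect to a random projection. Given many samples, however, he may choose a subspace that spends all its dimensions on a small, unspecified subset of them.

It turns out that the answer depends on the spectrum of the states. We therefore study the *orbit* of an arbitrary state $\rho$ on $\mathbb C^m$. This is the ensemble
$$\rho_U:=U\rho U^*,$$
where Alice's input $U$ is a Haar-random unitary operator. Its Holevo information is $\chi=\log m-\mathrm S(\rho)$.

### 1.2 Communication and entanglement rates

A pair $(Q,E)$ is *achievable* if $Q$ qubits of communication and $E$ units of shared entanglement per sample suffice, with the error on the entire block tending to zero. We consider two models, defined formally in Section 2.2.

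- In the *pure* model, the shared state is pure and is charged its entanglement entropy.
- In the *mixed* model, the shared state is arbitrary and is charged its squashed entanglement. In particular, shared randomness is free.

Let $\mathrm{Cost}^{\rm pure}_\theta$ and $\mathrm{Cost}^{\rm mixed}_\theta$ denote the infimum of $\theta Q+(1-\theta)E$ over achievable pairs in the respective model.

Let $p_1,\dots,p_m$ be the eigenvalues of $\rho$. For $\eta\in[0,1]$, define
$$
f_\eta(\rho):=\max_{0\le k_i\le\sqrt{mp_i}}\ \Big[\Big(\frac1m\sum_i k_i\Big)^2+\eta\Big(1-\frac1m\sum_i k_i^2\Big)\Big]. \tag{1.1}
$$
The maximum is attained by truncating the numbers $\sqrt{mp_i}$ at a common level. We have $f_0(\rho)=\mathrm F(\rho,\mathbb 1/m)^2=(\operatorname{Tr}\sqrt\rho)^2/m$. For a normalized projection of rank $rm$, we have $f_\eta=\max\{\eta,r\}$.

**Theorem 1.1.** *For every $m\ge4$, every state $\rho$ on $\mathbb C^m$, and every $\theta\in[\frac12,1]$, the orbit of $\rho$ satisfies*

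*(i)* $\ \mathrm{Cost}^{\rm pure}_\theta=(\theta-\tfrac12)\chi+\big(1-f_\theta(\rho)\big)\log m\pm\mathrm O(\log\log m)$;

*(ii)* $\ \mathrm{Cost}^{\rm mixed}_\theta=(\theta-\tfrac12)\chi+\tfrac12\big(1-f_{2\theta-1}(\rho)\big)\log m\pm\mathrm O(\log\log m)$.

*The implied constants are universal. The upper bounds hold with error term $\mathrm O(1)$. They use only a maximally entangled state and, in (ii), shared randomness.*

Part (i) therefore also holds if the entanglement cost is the logarithm of the Schmidt rank, as in Ref. [3]. Part (ii) also holds for the entanglement of formation, and for the number of EPR pairs when shared randomness is free.

Let $R_0$ be the optimal communication rate with no shared resource, and let $R_{\rm sr}$ be the optimal rate with shared randomness alone. In our protocols Alice may send Bob his half of the maximally entangled state. The case $\theta=\frac12$ thus gives the following.

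**Corollary 1.2.** *For the orbit of any state $\rho$ on $\mathbb C^m$, with $m\ge4$,*
$$
\begin{aligned}
R_0&=2\big(1-f_{1/2}(\rho)\big)\log m\pm\mathrm O(\log\log m),\\
R_{\rm sr}&=\big(1-\mathrm F(\rho,\mathbb 1/m)^2\big)\log m\pm\mathrm O(\log\log m).
\end{aligned}
$$

This also settles the weights $\theta<\frac12$. For these, $\theta Q+(1-\theta)E\ge\theta(Q+E)$, with equality when $E=0$.

When the rank is at most half the dimension, the error term in the pure model disappears. We can then handle finite ensembles as well.

**Theorem 1.3.** *The following hold in the pure model, for $m\ge2$.*

*(i) For the orbit of any state of rank at most $m/2$, a pair of non-negative rates is achievable if and only if $Q\ge\chi/2$ and $Q+E\ge\log m$.*

*(ii) If $m$ is a power of two, the same holds for an explicit ensemble of $2m^2$ equally likely normalized projections of rank $m/2$, for which $\chi=1$.*

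*(iii) Let $\epsilon\in(0,1]$, let $k\ge2$ divide $m$ and $n$, and let $n\ge9k\epsilon^{-2}m^2\ln m$. Draw $n/k$ independent Haar-random bases and form the Jain–Radhakrishnan–Sen ensemble of $n$ equally likely states. With probability at least $1-1/m$, every achievable pair for this ensemble satisfies $Q+E\ge\log m-\epsilon$.*

### 1.3 Implications and related work

Consider normalized projections of rank $rm$, with $r\in(0,1)$ fixed and $m$ large. In units of $\log m$, Theorem 1.1 gives the following corner points for the trade-off.

| Model | Corner points $(Q,E)$ |
|---|---|
| Pure, $r\le\frac12$ | $(0,1)$, $\ (1,0)$ |
| Pure, $r>\frac12$ | $(0,1)$, $\ (1-r,\,1-r)$, $\ (2(1-r),\,0)$ |
| Mixed | $(0,1)$, $\ (\frac{1-r}2,\frac{1-r}2)$, $\ (1-r,\,0)$ |

The one-shot bounds of Refs. [3, 17] thus satisfy a perfect direct sum property up to half the dimension, and lose it above. For $r=0.9$, one sample needs about $\log m$ qubits, whereas many samples need about $0.2\log m$ qubits each. With shared randomness, the rate falls below $\log m$ by a constant factor for every fixed $r$.

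The corner $(0,1)$ is common to all three rows. If the communication rate is $\mathrm o(\log m)$, then any shared state needs squashed entanglement $(1-\mathrm o(1))\log m$ per sample. Bab Hadiashar and Nayak conjectured that their bound extends to finer measures than the Schmidt rank. Kundu and Lalonde proved one-shot bounds for the entanglement min-entropy of pure states, noted an extension to entanglement of formation, and asked about other measures for mixed states. We obtain such a bound in the amortized setting.

Horodecki [14] expressed $R_0$ for a finite ensemble as a regularized optimization. Hayashi [11] identified it with the regularized entanglement of purification [20] of the associated classical-quantum state. Regularized trade-offs with limited entanglement appear in the work on the Quantum Reverse Shannon Theorem [5]. Such expressions are hard to evaluate, and the entanglement of purification is not additive [16]. Christandl and Winter [7] evaluated its regularization for symmetric and antisymmetric states, and for some related ones. Theorem 1.3(ii) evaluates it for a classical-quantum state with one bit of mutual information.

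Winter [23] conjectured that $R_{\rm sr}=\chi$. Polloreno [19] recently characterized the finite ensembles for which this is true. He also gave a regularized formula for $R_{\rm sr}$ and showed that the regularization is necessary. His strict inequality $R_{\rm sr}>\chi$ comes from a continuity argument, which does not determine the size of the gap. To our knowledge, neither rate had been determined for general orbits, even to leading order.

Our protocols split $\rho_U$ into two parts. One part is sent as it is. The other is replaced by a pure state that has a large overlap with a vector known to Bob. Compression through canonical purifications goes back at least to Barnum *et al.* [4], and the coding step is the superdense coding of entangled states [2].

The main work lies in the lower bounds. Chain rules reduce them to a problem about one sample together with a quantum register of unbounded dimension. This step follows the usual tensorization of strong data processing inequalities (see, e.g., Ref. [12]). Polloreno's converse likewise retains the earlier outputs. We then solve the one-sample problem by writing mutual information as an integral over hypothesis tests [9]. The key step, Proposition 3.4, converts a test that does not know $U$ into one that does. The function $f_\eta$ measures the loss in this conversion.

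**Organization.** Section 2 fixes notation and describes the protocols we consider. Section 3 contains the proofs of the theorems. Four supporting claims are proved in the appendix.

## 2 Preliminaries

### 2.1 Mathematical notation and background

We use standard facts about entropy and fidelity, for which Ref. [22] is a convenient source. Quantum registers are finite dimensional, and $\log$ has base $2$. Throughout, $B$ is a register with state space $\mathbb C^m$, and
$$L:=\log m,\qquad \mu:=\mathbb 1/m,\qquad \operatorname{tr}:=\tfrac1m\operatorname{Tr}\ \text{ on } B.$$
We write $\Phi$ for the maximally entangled state on $\mathbb C^m\otimes\mathbb C^m$, and $A_+$ for the positive part of a Hermitian operator $A$. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. A *measurement operator* is an operator $\Lambda$ with $0\le\Lambda\le\mathbb 1$. For an operator $A$ on $B$, we write $A_U:=UAU^*$, and we omit tensor factors of the identity.

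We denote von Neumann entropy and relative entropy by $\mathrm S$, and mutual information by $\mathrm I$. The *squashed entanglement* [6] of a state on $E_AE_B$ is the infimum of $\frac12\mathrm I(E_A:E_B|N)$ over its extensions to a further register $N$. It vanishes on separable states and is at most the entanglement of formation.

We rely on three published results.

**Proposition 2.1** (Frenkel [9]; in this form, Ref. [13]). *For states $\omega,\sigma$ with $\operatorname{supp}\omega\subseteq\operatorname{supp}\sigma$,*
$$
\mathrm S(\omega\|\sigma)=\int_0^\infty\operatorname{Tr}(\omega-2^\lambda\sigma)_+\,d\lambda+\int_0^\infty2^{-\lambda}\operatorname{Tr}(\sigma-2^\lambda\omega)_+\,d\lambda .
$$

The second integral lies in $[0,2]$.

**Proposition 2.2** (Tropp [21], Lemmas 3.4 and 4.3, and Theorem 1.1).

*(i) For Hermitian matrices $A_0,A_1,\dots,A_n$ and independent standard Gaussian variables $\xi_a$,*
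$$\mathbb E\operatorname{Tr}\exp\Big(A_0+\sum_{a\ge1}\xi_aA_a\Big)\le\operatorname{Tr}\exp\Big(A_0+\tfrac12\sum_{a\ge1}A_a^2\Big).$$

*(ii) Consider $N$ independent random pure states on $\mathbb C^d$, each with expectation $\mathbb 1/d$. For $\epsilon\in(0,1]$, their average is at most $(1+\epsilon)\mathbb 1/d$, except with probability at most $d\exp(-\epsilon^2N/(3d))$.*

**Proposition 2.3** (Winter [24]). *For states $\omega,\omega'$ on registers $AF$,*
$$|\mathrm S(A|F)_\omega-\mathrm S(A|F)_{\omega'}|\le\|\omega-\omega'\|_1\log|A|+2 .$$

We also need a few properties of $f_\eta:=f_\eta(\rho)$. We view the numbers $k_i$ in Eq. (1.1) as the eigenvalues of an operator $K$ that is diagonal in an eigenbasis of $\rho$. Then $K^2/m\le\rho$, and the objective is $(\operatorname{tr}K)^2+\eta(1-\operatorname{tr}K^2)$. It is immediate that
$$
\eta\le f_\eta\le f_{\eta'}\le f_\eta+\eta'-\eta\qquad\text{for }\eta\le\eta'. \tag{2.1}
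$$

**Lemma 2.4.** *Let $\eta\in(0,1]$. The maximum in Eq. (1.1) is attained by some $K$ with $\|K\|\le1/\eta$. Moreover, for every $\delta>0$ there is a positive definite operator $Z$ with*
$$\|Z\|\le1/\eta,\qquad\operatorname{tr}Z\le1,\qquad\operatorname{Tr}(\rho Z^{-1})\le f_\eta+\delta .$$

The proof is in the appendix.

### 2.2 Compression of quantum states

In every ensemble that we compress, $X$ is either finitely valued or a Haar-random unitary operator. All objects that depend on $X$ are assumed to be measurable.

A protocol for $t$ samples begins with a state on registers $E_AE_B$ that is independent of the inputs. On input $x=(x_1,\dots,x_t)$, Alice applies a channel from $E_A$ to a register $M$, and sends $M$ to Bob. He applies a channel from $ME_B$ to $B^t:=B_1\cdots B_t$, producing a state $\tilde\rho_x$. The *error* is
$$\mathbb E\,\|\tilde\rho_x-\rho_{x_1}\otimes\dots\otimes\rho_{x_t}\|_1 .$$
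The communication cost is $q:=\log|M|$. The entanglement cost $e$ is $\mathrm S(E_B)$ in the pure model, and the squashed entanglement of the shared state in the mixed model. Shared randomness is a classically correlated shared state.

A pair $(Q,E)$ of non-negative numbers is *achievable* if there are protocols with error tending to $0$ as $t\to\infty$, with $q\le tQ+\mathrm o(t)$ and $e\le tE+\mathrm o(t)$.

An *extension* of an ensemble is a family of states $\omega_X$ on $BF$, for some register $F$, with $\operatorname{Tr}_F\omega_X=\rho_X$. We write $\omega:=\mathbb E\,\omega_X$. Conditioning on $X$ means averaging over its values. In particular,
$$\mathrm I(X:BF)=\mathbb E\,\mathrm S(\omega_X\|\omega),\qquad \mathrm I(XB:F)=\mathbb E\,\mathrm S(\omega_X\|\rho_X\otimes\omega^F).$$
With $\chi:=\mathrm I(X:B)$, the chain rule gives
$$
\mathrm I(X:BF)=\chi+\mathrm I(XB:F)-\mathrm I(B:F). \tag{2.2}
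$$

The next two lemmas pass from protocols to states and back. Both are proved in the appendix.

**Lemma 2.5.** *Consider a sequence of protocols with error tending to $0$.*

*(i) In the pure model, the ensemble of $t$ samples has an extension to $B^tF$ with*
$$\mathrm I(X^t:B^tF)\le2q+\mathrm o(t),\qquad\mathrm S(B^tF)\le q+e+\mathrm o(t).$$

*(ii) In the mixed model, it has an extension to $B^tFG$ with*
$$\mathrm I(X^t:B^tFG)\le2q+\mathrm o(t),\qquad\mathrm S(B^t|F)+\mathrm S(B^t|G)\le2(q+e)+\mathrm o(t).$$

**Lemma 2.6** (cf. Refs. [1, 2]). *For any ensemble of states on a register $C$, the rates $Q=\frac12\mathrm I(X:C)$ and $E=\mathrm S(C)-\frac12\mathrm I(X:C)$ are achievable with a maximally entangled shared state.*

## 3 The main result

In Sections 3.1–3.4 we assume that $m\ge4$, except in Proposition 3.5, which holds for every $m$.

### 3.1 Three useful lemmas

For a state $\omega$ on $BF$ with $\omega^B=\mu$, define
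$$g_F(\lambda):=\operatorname{Tr}(\omega-2^\lambda\mu\otimes\omega^F)_+ .$$
This function takes values in $[0,1]$. It vanishes for $\lambda\ge2L$, because $\omega\le m^2\mu\otimes\omega^F$. By Proposition 2.1,
$$
\int_0^{2L}g_F\ \le\ \mathrm I(B:F)\ \le\ \int_0^{2L}g_F+2. \tag{3.1}
$$

Define the *width* of a measurement operator $\Lambda$ on $BF$ as
$$w(\Lambda):=\tfrac1m\|\operatorname{Tr}_B\Lambda\|.$$
It is the largest value of $\operatorname{Tr}[(\mu\otimes\nu)\Lambda]$ over states $\nu$ on $F$. The first lemma says that $g_F$ is witnessed by operators of small width.

**Lemma 3.1.** *For all $\lambda\ge0$ and $\delta>0$, there is a measurement operator $\Lambda$ with*
$$w(\Lambda)\le\delta^{-2}2^{-\lambda}\qquad\text{and}\qquad\operatorname{Tr}(\omega\Lambda)\ge g_F(\lambda)-2\delta .$$

**Proof.** Let $\Pi$ project onto the support of $(\omega-2^\lambda\mu\otimes\omega^F)_+$, and let $A:=\frac1m\operatorname{Tr}_B\Pi$. Then $\operatorname{Tr}(\omega\Pi)\ge g_F(\lambda)$ and $\operatorname{Tr}(\omega^FA)\le2^{-\lambda}$.

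Let $P$ be the spectral projection of $A$ for the interval $[0,\delta^{-2}2^{-\lambda}]$, and set $\Lambda:=P\Pi P$. The width of $\Lambda$ is $\|PAP\|$, which is bounded as required. By the Markov inequality, $\operatorname{Tr}[\omega(\mathbb 1-P)]\le\delta^2$. So a purification $\psi$ of $\omega$ satisfies $\|\Pi P\psi\|\ge\|\Pi\psi\|-\delta$. Hence $\|\Pi P\psi\|^2\ge\|\Pi\psi\|^2-2\delta$. ∎

The second lemma says that an operator of small width almost averages out a random observable on $B$. This remains true in a state that depends on the observable, provided the state carries little information about it. The bound is independent of the dimension of $F$.

**Lemma 3.2.** *Let $U$ be Haar-random, let $(\omega_U)$ be any family of states on $BF$ with average $\omega$, and let $\kappa:=\mathbb E\,\mathrm S(\omega_U\|\omega)$. Let $H$ be a traceless Hermitian operator on $B$ with $\|H\|\le1$. For every measurement operator $\Lambda$ on $BF$,*
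$$\mathbb E\operatorname{Tr}(\omega_U\Lambda H_U\Lambda)\le4\sqrt{(\kappa+1)\,w(\Lambda)}.$$

**Proof.** Let $\sigma$ be the equal mixture of $\omega$ and the completely mixed state on $BF$. Since $\sigma\ge\omega/2$, we have $\mathbb E\,\mathrm S(\omega_U\|\sigma)\le\kappa+1$. For $s>0$, the Gibbs variational principle and the Jensen inequality give
$$
s\,\mathbb E\operatorname{Tr}(\omega_U\Lambda H_U\Lambda)\le(\kappa+1)\ln2+\ln\mathbb E\operatorname{Tr}\exp(\ln\sigma+s\Lambda H_U\Lambda). \tag{3.2}
$$

Let $(P_a)$ be a Hilbert–Schmidt orthonormal basis of Hermitian operators on $B$. Let $\mathbf G:=m^{-1/2}\sum_a\xi_aP_a$, with independent standard Gaussian coefficients. Lemma A.1 in the appendix shows that
$$\mathbb E\,\varphi(H_U)\le\mathbb E\,\varphi(3\mathbf G)$$
for every convex function $\varphi$ on Hermitian matrices. We apply it to $\varphi(A):=\operatorname{Tr}\exp(\ln\sigma+s\Lambda A\Lambda)$.

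Since $\sum_aP_aAP_a=\mathbb 1\otimes\operatorname{Tr}_BA$ for every operator $A$ on $BF$,
$$\frac1m\sum_a(\Lambda P_a\Lambda)^2=\frac1m\Lambda\big(\mathbb 1\otimes\operatorname{Tr}_B\Lambda^2\big)\Lambda\le w(\Lambda)\mathbb 1 .$$
By Proposition 2.2(i), the last term in Eq. (3.2) is therefore at most $9s^2w(\Lambda)/2$. Optimizing over $s$ gives the claim, with constant $3\sqrt{2\ln2}<4$. ∎

The third lemma is a form of monogamy. Two registers together can profit from the correlations measured by $g$ only up to level $L$, rather than $2L$.

**Lemma 3.3.** *For every state $\omega$ on $BFG$ with $\omega^B=\mu$,*
$$\mathrm I(B:F)+\mathrm I(B:G)\le2\int_0^Lg_{FG}+\mathrm O(\log L).$$

**Proof.** Let $\Lambda_F$ and $\Lambda_G$ be measurement operators on $BF$ and $BG$, respectively. For an orthonormal basis $(|b\rangle)$ of $B$, define the maps
$$A_b:=\Lambda_F^{1/2}|b\rangle:\ F\to BF,\qquad C_b:=\langle b|\Lambda_G^{1/2}:\ BG\to G .$$
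Then $\Lambda_F^{1/2}\Lambda_G^{1/2}=\sum_bA_b\otimes C_b$. The Cauchy–Schwarz inequality gives
$$\big\|\Lambda_F^{1/2}\Lambda_G^{1/2}\big\|\le\Big\|\sum_bA_b^*A_b\Big\|^{1/2}\Big\|\sum_bC_bC_b^*\Big\|^{1/2}=m\sqrt{w(\Lambda_F)w(\Lambda_G)} .$$
Write $\Lambda_F+\Lambda_G=RR^*$, where $R$ is the block row $(\Lambda_F^{1/2},\Lambda_G^{1/2})$. Bounding the diagonal and off-diagonal parts of $R^*R$ separately, we get
$$
\|\Lambda_F+\Lambda_G\|\le1+m\sqrt{w(\Lambda_F)w(\Lambda_G)}. \tag{3.3}
$$

Now let $\delta:=1/L$, $s:=3\log L$, and $\lambda\in[0,2L]$. Obtain $\Lambda_F$ and $\Lambda_G$ from Lemma 3.1 at levels $\lambda+s$ and $2L-\lambda+s$, respectively. Their widths are at most $\delta2^{-\lambda}$ and $\delta2^{\lambda-2L}$. By Eq. (3.3), $(\Lambda_F+\Lambda_G)/(1+\delta)$ is a measurement operator. With $\lambda':=\min\{\lambda,2L-\lambda\}$, it follows that
$$
\begin{aligned}
g_{FG}(\lambda')+\delta&\ge\operatorname{Tr}\big[(\omega-2^{\lambda'}\mu\otimes\omega^{FG})(\Lambda_F+\Lambda_G)\big]\\
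&\ge g_F(\lambda+s)+g_G(2L-\lambda+s)-6\delta .
\end{aligned}
$$
Integrate over $\lambda\in[0,2L]$ and use Eq. (3.1). Each shift by $s$ changes an integral by at most $s$. ∎

### 3.2 Extensions of an orbit

Fix an extension $(\omega_U)$ of the orbit of $\rho$, and let $X=U$. Alongside $g_F$, which is defined from the average state $\omega$, consider
$$h_F(\lambda):=\mathbb E\operatorname{Tr}(\omega_U-2^\lambda\rho_U\otimes\omega^F)_+ .$$
Convexity gives $h_F\ge g_F$, and Proposition 2.1 gives
$$
\int_0^\infty h_F\le\mathrm I(XB:F). \tag{3.4}
$$
The following proposition underlies both lower bounds.

**Proposition 3.4.** *Let $\kappa:=\mathrm I(X:BF)$. For all $\eta\in[0,1]$ and $\ell\in[0,2L]$,*
$$\int_0^\ell(g_F-\eta h_F)\le(f_\eta-\eta)\,\ell+\mathrm O\big(\log(\kappa+L)\big).$$

**Proof.** Let $\delta:=1/L$ and $s:=\log(\kappa+1)+7\log L$. Apply Lemma 2.4 with parameter $\max\{\eta,\delta\}$. By Eq. (2.1), this gives a positive definite $Z$ with
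$$\|Z\|\le1/\delta,\qquad Z^{-1}\ge\eta\mathbb 1,\qquad\operatorname{tr}Z\le1,\qquad\operatorname{Tr}(\rho Z^{-1})\le f_\eta+2\delta .$$

Fix $\lambda\ge0$. Lemma 3.1, at level $\lambda+s$, gives a measurement operator $\Lambda$ with
$$
\operatorname{Tr}(\omega\Lambda)\ge g_F(\lambda+s)-2\delta,\qquad w(\Lambda)\le\frac{\delta^52^{-\lambda}}{\kappa+1}. \tag{3.5}
$$
We apply Lemma 3.2 to $H:=\delta(Z-(\operatorname{tr}Z)\mathbb 1)$ and obtain
$$
\mathbb E\operatorname{Tr}(\omega_U\Lambda Z_U\Lambda)\le(\operatorname{tr}Z)\operatorname{Tr}(\omega\Lambda^2)+4\delta^{3/2}\le\operatorname{Tr}(\omega\Lambda)+4\delta. \tag{3.6}
$$

Next we construct a test that depends on $U$. Let $T_U$ be the spectral projection of $Z_U\Lambda^2Z_U$ for the interval $(\delta^2,\infty)$. Then
$$
T_U\le\delta^{-2}Z_U\Lambda Z_U,\qquad\|(\mathbb 1-T_U)Z_U\Lambda\|\le\delta. \tag{3.7}
$$
We have $\mathbb E\,Z_U\rho_UZ_U=\operatorname{Tr}(Z\rho Z)\,\mu\le\delta^{-2}\mu$. The first inequality in Eq. (3.7) thus implies
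$$\mathbb E\operatorname{Tr}[(\rho_U\otimes\omega^F)T_U]\le\delta^{-4}w(\Lambda)\le\delta2^{-\lambda}.$$
By the definition of $h_F$,
$$
\mathbb E\operatorname{Tr}(\omega_UT_U)\le h_F(\lambda)+\delta. \tag{3.8}
$$

We compare the two tests by completing a square. Using $Z_U^{-1}\ge\eta(\mathbb 1-T_U)$, and then the second inequality in Eq. (3.7), we have
$$
\begin{aligned}
Z_U^{-1}-2\Lambda+\Lambda Z_U\Lambda&=(\mathbb 1-Z_U\Lambda)^*\,Z_U^{-1}\,(\mathbb 1-Z_U\Lambda)\\
&\ge\eta\,(\mathbb 1-Z_U\Lambda)^*(\mathbb 1-T_U)(\mathbb 1-Z_U\Lambda)\\
&\ge\eta(\mathbb 1-T_U)-2\delta\mathbb 1 .
\end{aligned}
$$
Take the expectation in $\omega_U$ and average over $U$. Since $\omega_U$ extends $\rho_U$, the term $Z_U^{-1}$ contributes exactly $\operatorname{Tr}(\rho Z^{-1})$. By Eqs. (3.6) and (3.8),
$$\operatorname{Tr}(\omega\Lambda)\le f_\eta-\eta+\eta h_F(\lambda)+9\delta .$$
Together with Eq. (3.5), this gives
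$$g_F(\lambda+s)\le f_\eta-\eta+\eta h_F(\lambda)+11\delta .$$
Finally, integrate over $\lambda\in[0,\ell]$. The shift costs at most $s$, and $11\delta\ell\le22$. ∎

### 3.3 Application to communication and entanglement costs

We begin with a bound for any ensemble whose average state is $\mu$. Define
$$\Gamma_\theta:=\sup\big[\mathrm I(B:F)-\theta\,\mathrm I(XB:F)\big],$$
where the supremum is over all extensions of a single sample.

**Proposition 3.5.** *For $\theta\in[\frac12,1]$,*
$$\mathrm{Cost}^{\rm pure}_\theta\ge(\theta-\tfrac12)\chi+(1-\theta)L-\tfrac12\Gamma_\theta .$$

**Proof.** Take the extension given by Lemma 2.5(i). Let $a:=\mathrm I(X^tB^t:F)$ and $b:=\mathrm I(B^t:F)$. By Eq. (2.2),
$$\mathrm I(X^t:B^tF)=t\chi+a-b .$$
By the Araki–Lieb inequality,
$$
\begin{aligned}
2\,\mathrm S(B^tF|X^t)&\ge\mathrm S(B^tF|X^t)+\mathrm S(B^t|X^t)-\mathrm S(F|X^t)\\
&=2\,\mathrm S(B^t|X^t)-\mathrm I(B^t:F|X^t)\\
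&\ge2t(L-\chi)-a .
\end{aligned}
$$
It follows that $\mathrm S(B^tF)\ge tL+a/2-b$. Since $\theta q+(1-\theta)e=(2\theta-1)q+(1-\theta)(q+e)$, we obtain
$$
\theta q+(1-\theta)e+\mathrm o(t)\ge t(\theta-\tfrac12)\chi+t(1-\theta)L-\tfrac12(b-\theta a). \tag{3.9}
$$

The pairs $X_iB_i$ are independent of one another. The chain rule and data processing therefore give
$$a=\sum_i\mathrm I(X_iB_i:FB_{<i}\,|\,X_{<i}),\qquad b\le\sum_i\mathrm I(B_i:FB_{<i}\,|\,X_{<i}).$$
For each fixed value of $X_{<i}$, the states of $B_iFB_{<i}$ form an extension of the $i$th sample. Hence $b-\theta a\le t\,\Gamma_\theta$. Substituting this in Eq. (3.9) completes the proof. ∎

**Proof of the lower bound in Theorem 1.1(i).** We show that an orbit satisfies
$$\Gamma_\theta\le2(f_\theta-\theta)L+\mathrm O(\log L).$$
Since $f_\theta\ge\theta$, we need only consider extensions with $\mathrm I(B:F)\ge\theta\,\mathrm I(XB:F)$. For these, $\mathrm I(XB:F)\le4L$, and so $\kappa\le5L$ by Eq. (2.2).

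By Eqs. (3.1) and (3.4), and Proposition 3.4,
$$\mathrm I(B:F)-\theta\,\mathrm I(XB:F)\le\int_0^{2L}(g_F-\theta h_F)+2\le2(f_\theta-\theta)L+\mathrm O(\log L).$$
The bound now follows from Proposition 3.5. ∎

**Proof of the lower bound in Theorem 1.1(ii).** Let $\eta:=2\theta-1$. The main term in the claimed bound is at most $L/2$, because $\chi\le L$ and $f_\eta\ge\eta$. We may thus restrict attention to achievable pairs with $Q\le L$.

Take the extension given by Lemma 2.5(ii), and put
$$F_i:=FB_{<i},\qquad G_i:=GB_{>i},\qquad\kappa_i:=\mathrm I(X_i:B_iF_iG_i).$$
After averaging over the other inputs, the states of $B_iF_iG_i$ form an extension of the $i$th sample. The inputs are independent, so
$$
\sum_i\kappa_i\le\mathrm I(X^t:B^tFG)\le2q+\mathrm o(t). \tag{3.10}
$$
Expanding the two conditional entropies in Lemma 2.5(ii) in opposite orders gives
$$
\sum_i\big[2L-\mathrm I(B_i:F_i)-\mathrm I(B_i:G_i)\big]\le2(q+e)+\mathrm o(t). \tag{3.11}
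$$

Write $g_i:=g_{F_iG_i}$ and $h_i:=h_{F_iG_i}$. By Eqs. (2.2), (3.1), and (3.4), and because $h_i\ge g_i$,
$$\kappa_i\ge\chi+\int_0^L(h_i-g_i)-2 .$$
By Lemma 3.3, the $i$th term in Eq. (3.11) is at least $2L-2\int_0^Lg_i-\mathrm O(\log L)$.

Now add Eq. (3.10) with weight $\eta/2$ to Eq. (3.11) with weight $(1-\eta)/4$. Using Proposition 3.4 with $\ell=L$ in the second step, we get
$$
\begin{aligned}
\theta q+(1-\theta)e+\mathrm o(t)&\ge\sum_i\Big[\frac{\eta\chi}2+\frac{(1-\eta)L}2-\frac12\int_0^L(g_i-\eta h_i)-\mathrm O(\log L)\Big]\\
&\ge\frac t2\big[\eta\chi+(1-f_\eta)L\big]-\sum_i\mathrm O\big(\log(\kappa_i+L)\big).
\end{aligned}
$$
By Eq. (3.10), the average of the $\kappa_i$ is at most $2L+\mathrm o(1)$. Concavity of the logarithm bounds the last sum by $\mathrm O(t\log L)$. Divide by $t$ and let $t\to\infty$. ∎

### 3.4 Matching protocols

The rates in Lemma 2.6 satisfy
$$
\theta Q+(1-\theta)E=(\theta-\tfrac12)\,\mathrm I(X:C)+(1-\theta)\,\mathrm S(C). \tag{3.12}
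$$
We apply that lemma to ensembles from which Bob can recover $\rho_U$. For an operator $K$ admissible in Eq. (1.1), we write $\alpha:=\operatorname{tr}K$ and $\beta:=\operatorname{tr}K^2\le1$.

**Proof of the upper bound in Theorem 1.1(i).** Let $K$ attain $f_\theta$, and let $\Delta:=\rho-K^2/m\ge0$. On the space $C:=(\mathbb C^m\otimes\mathbb C^m)\oplus\mathbb C^m$, define
$$\omega_U:=(K_U\otimes\mathbb 1)\,\Phi\,(K_U\otimes\mathbb 1)\ \oplus\ \Delta_U .$$
Bob recovers $\rho_U$ by measuring which summand he holds and, in the first case, discarding the second tensor factor.

Split $C$ into the span of $\Phi$, its orthogonal complement within the first summand, and the second summand. These have weights $\alpha^2$, $\beta-\alpha^2$, and $1-\beta$. Their dimensions are at most $1$, $m^2$, and $m$. Therefore
$$\mathrm S(C)\le(1+\beta-2\alpha^2)L+\log3 .$$
Subadditivity of $x\mapsto-x\log x$ gives
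$$\mathrm S(\rho)\le\beta L-\beta\log\beta-\operatorname{Tr}(\Delta\log\Delta)=\beta L+\mathrm S(C|X).$$
So $\mathrm I(X:C)\le\chi+2(\beta-\alpha^2)L+\log3$. The expression in Eq. (3.12) is then at most
$$(\theta-\tfrac12)\chi+(1-\theta+\theta\beta-\alpha^2)L+\mathrm O(1)=(\theta-\tfrac12)\chi+(1-f_\theta)L+\mathrm O(1).\qquad∎$$

With shared randomness, a random basis vector replaces $\Phi$. The pure part then occupies $m$ dimensions instead of $m^2$.

**Proof of the upper bound in Theorem 1.1(ii).** Let $\eta:=2\theta-1$. By Lemma 2.4 with parameter $\max\{\eta,1/L\}$, and Eq. (2.1), there is an admissible $K$ with
$$\|K\|\le L,\qquad\alpha^2+\eta(1-\beta)\ge f_\eta-1/L .$$
For $b\in\mathbb Z_m$, define
$$\psi_{U,b}:=\frac{K_U|b\rangle\langle b|K_U}{\max\{1,\langle b|K_U^2|b\rangle\}},\qquad D_U:=\rho_U-\frac1m\sum_b\psi_{U,b}.$$
Since $\frac1m\sum_b\psi_{U,b}\le K_U^2/m$, we have $D_U\ge0$ and $\operatorname{Tr}D_U\ge1-\beta$. Let $\hat D_U$ be $D_U$ normalized, or $\mu$ if $D_U=0$. On $C:=\mathbb C^m\oplus\mathbb C^m$, define the states
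$$\omega_{U,b}:=\psi_{U,b}\ \oplus\ (1-\operatorname{Tr}\psi_{U,b})\,\hat D_U .$$
Adding the two summands and averaging over $b$ gives exactly $\rho_U$.

Let $W$ be the cyclic shift of the basis, acting on both summands. Then $\omega_{WU,b+1}=W\omega_{U,b}W^*$. The parties share uniformly random $b_1,\dots,b_t$. They run the protocol of Lemma 2.6 for the ensemble $(\omega_{U,0})$ on the inputs $W^{-b_i}U_i$, which are again independent and Haar-random. Bob applies $W^{b_i}$ to the $i$th output and discards the label of the summand. The error tends to zero.

It remains to estimate the entropies of $(\omega_{U,0})$. Let $y:=\langle0|K_U|0\rangle$ and $z:=\langle0|K_U^2|0\rangle$, so that $y^2\le z$. Then
$$\langle0|\psi_{U,0}|0\rangle=\frac{y^2}{\max\{1,z\}}\ge y^2-|z-\beta| .$$
We have $\mathbb E\,y^2\ge\alpha^2$. The variable $z$ has mean $\beta$ and variance at most $\operatorname{tr}(K^4)/(m+1)\le L^2/m$. So the average state has weight at least $\alpha^2-L/\sqrt m$ on one fixed vector, and
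$$\mathrm S(C)\le(1-\alpha^2)L+\mathrm O(1).$$

By the shift symmetry, we may average over $b$ in the conditional entropy. This gives
$$\mathrm S(C|X)\ge\mathbb E\big[(\operatorname{Tr}D_U)\,\mathrm S(\hat D_U)\big]\ge\mathrm S(\rho)-\beta L-1 .$$
The last step holds because $\rho_U$ is a mixture of $\hat D_U$ and one other state, the latter with weight at most $\beta$.

Hence $\mathrm I(X:C)\le\chi+(\beta-\alpha^2)L+\mathrm O(1)$. The expression in Eq. (3.12) is at most
$$\tfrac12\big[\eta\chi+(1-\eta+\eta\beta-\alpha^2)L\big]+\mathrm O(1)\le\tfrac12\big[\eta\chi+(1-f_\eta)L\big]+\mathrm O(1).\qquad∎$$

### 3.5 Ensembles that are exactly incompressible

For Theorem 1.3, we bound $\Gamma_{1/2}$ by a symmetry argument. The next lemma is an entropic uncertainty relation in the spirit of Refs. [7, 10].

**Lemma 3.6.** *Let $Y$ be a random variable jointly distributed with $X$, and let $V_Y$ be unitary operators on $B$. Suppose that*

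*(a) $V_Y$ acts as a scalar on the support of $\rho_X$, almost surely;*

*(b) $\mathbb E[\rho_X\,|\,Y]=\mu$; and*

*(c) $\mathbb E\,(V_Y\otimes\mathbb 1)\Phi(V_Y\otimes\mathbb 1)^*\le c\,\mathbb 1/m^2$.*

*Then $\Gamma_\theta\le\frac12\log c$ for all $\theta\ge\frac12$.*

**Proof.** Fix an extension. Let $\sigma:=\mu\otimes\omega^F$ and $\omega_Y:=\mathbb E[\omega_X|Y]$. By (b) and the joint convexity of relative entropy,
$$\mathrm I(XB:F)\ge\mathbb E\,\mathrm S(\omega_Y\|\sigma)=\mathbb E\,\mathrm S(\omega_Y\|\omega)+\mathrm I(B:F).$$

The state $\omega_X$ is supported in $(\operatorname{supp}\rho_X)\otimes F$. By (a), $\omega_Y$ is thus invariant under conjugation by $V_Y$. Condition (c) says that the map $A\mapsto c\,(\operatorname{Tr}A)\mu-\mathbb E\,V_YAV_Y^*$ is completely positive, so $\mathbb E\,V_Y\omega V_Y^*\le c\,\sigma$. Therefore
$$
\mathbb E\,\mathrm S(\omega_Y\|\omega)=\mathbb E\,\mathrm S(\omega_Y\|V_Y\omega V_Y^*)\ge\mathrm S\big(\omega\,\|\,\mathbb E\,V_Y\omega V_Y^*\big)\ge\mathrm I(B:F)-\log c .
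$$
Combining the two displays gives $2\,\mathrm I(B:F)\le\mathrm I(XB:F)+\log c$. ∎

**Proof of Theorem 1.3.** Lemma 2.6 achieves the pair $(\chi/2,\,L-\chi/2)$, and Alice may replace any part of the entanglement by communication. This proves achievability in (i) and (ii).

Suppose Lemma 3.6 applies with constant $c$. Proposition 3.5 with $\theta=\frac12$ then gives $Q+E\ge L-\frac12\log c$. If $c=1$, the choice $\theta=1$ also gives $Q\ge\chi/2$. It therefore suffices to verify the hypotheses of the lemma, with $c=1$ in (i) and (ii), and with $c=1+\epsilon$ in (iii).

We use the following observation. Let $D$ be unitary with $|\operatorname{Tr}D|=1$, let $Y$ be Haar-random, and let $V_Y:=YDY^*$. The average in (c) commutes with every operator $U\otimes\bar U$, so it is a combination of $\Phi$ and $\mathbb 1$. Its overlap with $\Phi$ is $|\operatorname{Tr}D|^2/m^2=1/m^2$. Hence it equals $\mathbb 1/m^2$.

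(i) Let $D$ be $1$ on a subspace of dimension $\lceil m/2\rceil$ and $\mathrm e^{\mathrm i\vartheta}$ on its orthogonal complement. As $\vartheta$ goes from $0$ to $\pi$, $|\operatorname{Tr}D|$ goes from $m$ to at most $1$. We choose $\vartheta$ so that $|\operatorname{Tr}D|=1$.

Pick one of the two subspaces with probability proportional to its dimension. Let $R$ be a unitary operator that maps the support of $\rho$ into this subspace, followed by a Haar-random rotation of the subspace. This is possible because $\rho$ has rank at most $\lfloor m/2\rfloor$, and it gives $\mathbb E\,R\rho R^*=\mu$. With $Y$ Haar-random and independent of $R$, the operator $U:=YR$ is Haar-random. Conditions (a)–(c) hold with $c=1$.

(ii) Let $Y$ be uniform over the $m^2$ Hermitian Pauli operators on $L$ qubits, and let $V_Y:=Y$. If $Y\ne\mathbb 1$, let $\rho_X$ be $(\mathbb 1\pm Y)/m$, with a uniformly random sign. If $Y=\mathbb 1$, use the two states of any fixed non-identity Pauli operator. Conditions (a) and (b) are clear. The states $(Y\otimes\mathbb 1)\Phi(Y\otimes\mathbb 1)$ form the Bell basis, so (c) holds with $c=1$.

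(iii) Split the standard basis into $k$ equal parts, with projections $P_1,\dots,P_k$. The ensemble consists of the states $\frac kmY_iP_jY_i^*$, where $Y_1,\dots,Y_{n/k}$ are independent and Haar-random.

Let $D:=\sum_j\mathrm e^{\mathrm ij\vartheta}P_j$. As $\vartheta$ goes from $0$ to $2\pi/k$, $|\operatorname{Tr}D|$ goes from $m$ to $0$, so we may again arrange that $|\operatorname{Tr}D|=1$. Take $Y$ to be the index $i$, and $V_i:=Y_iDY_i^*$. Conditions (a) and (b) always hold. By Proposition 2.2(ii), condition (c) holds with $c=1+\epsilon$, except with probability at most
$$m^2\exp\Big(-\frac{\epsilon^2n}{3km^2}\Big)\le\frac1m .$$
Finally, $\frac12\log(1+\epsilon)\le\epsilon$. ∎

## 4 Concluding remarks

We have determined, up to $\mathrm O(\log\log m)$, the cost of compressing many randomly rotated copies of a mixed state. To this accuracy, it is optimal to choose one operator $K$, to treat every sample in the same way, and to apply standard block coding to the result. The regularization in the known formulas thus contributes nothing at leading order for orbits.

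Our lower bounds assume that the error tends to zero, whereas the one-shot bounds of Refs. [3, 17] tolerate large constant error. We do not know whether a strong converse holds at the rates found here. Nor do we know whether the error term in Theorem 1.1 can be made constant.

Theorem 1.1 concerns the full Haar ensemble. For finite ensembles we have treated only the cases in Theorem 1.3. It would be interesting to know how many random rotations are needed before the entire trade-off takes the form in Theorem 1.1, especially in the presence of shared randomness.

## A Proofs of some claims

**Proof of Lemma 2.4.** Let $u_i:=\sqrt{mp_i}$. For a vector $v$, write $\langle v\rangle:=\frac1m\sum v_i$, with the sum restricted to indices with $p_i>0$. We first find a vector $z$ with entries in $(0,1/\eta]$ on these indices, such that $\langle z\rangle\le1$ and $\langle u^2/z\rangle=f_\eta$.

Suppose $\rho$ has rank at most $\eta m$. The Cauchy–Schwarz inequality gives $\langle k\rangle^2\le\eta\langle k^2\rangle$ for every admissible $k$. So $K=0$ is optimal and $f_\eta=\eta$. We take $z_i:=1/\eta$.

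Otherwise, by continuity there is $a>0$ with $\langle\min\{u,a\}\rangle=\eta a$. Let $k:=\min\{u,a\}$ and $z:=k/(\eta a)$. Then $z\le1/\eta$ and $\langle z\rangle=1$. Also $a\le1/\eta$, since $\langle k\rangle\le\langle u\rangle\le1$. The identity $u^2/k=k+(u^2-k^2)/a$ gives
$$\langle u^2/z\rangle=\langle k\rangle^2+\eta\big(1-\langle k^2\rangle\big).$$
For any admissible $k'$, the Cauchy–Schwarz inequality and $1/z\ge\eta$ give
$$\langle k'\rangle^2-\eta\langle k'^2\rangle\le\big\langle k'^2(1/z-\eta)\big\rangle\le\langle u^2/z\rangle-\eta .$$
So $k$ is optimal and $\langle u^2/z\rangle=f_\eta$.

In both cases, put $z_i:=0$ when $p_i=0$. Let $Z$ have eigenvalues $(1-\epsilon)z_i+\epsilon$ in the eigenbasis of $\rho$, for a sufficiently small $\epsilon>0$. ∎

**Proof of Lemma 2.5.** Dilate Bob's channel to an isometry from $ME_B$ to $B^tB'$. We first establish the inequalities for the states $\tilde\omega_x$ that the protocol actually produces.

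In the pure model, take $F:=B'$. Then $\mathrm S(B^tF)=\mathrm S(ME_B)\le q+e$. Since $E_B$ is independent of $X^t$, we also have $\mathrm I(X^t:B^tF)=\mathrm I(X^t:M|E_B)\le2q$.

In the mixed model, extend the shared state to a register $N_1$ with $\mathrm I(E_A:E_B|N_1)\le2e+1$, and purify the result with a register $N_2$. Take $F:=B'N_1$ and $G:=N_2$. The registers $E_BN_1N_2$ are independent of $X^t$, so again $\mathrm I(X^t:B^tFG)\le2q$. Weak monotonicity gives $\mathrm S(B'|N_1)+\mathrm S(B'|B^tN_2)\ge0$. Therefore
$$
\begin{aligned}
\mathrm S(B^t|F)+\mathrm S(B^t|G)&\le\mathrm S(B^tB'|N_1)+\mathrm S(B^tB'|N_2)\\
&\le2q+\mathrm S(E_B|N_1)+\mathrm S(E_B|N_2)\\
&=2q+\mathrm I(E_A:E_B|N_1),
\end{aligned}
$$
where the last step uses the purity of the initial state on $E_AE_BN_1N_2$.

We now correct the marginal on $B^t$ without changing the marginal on the other registers. We use a construction of Datta and Renner [8]. Fix $x$, let $\rho_x$ be the ideal output, and put
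$$\epsilon_x:=\|\tilde\rho_x-\rho_x\|_1,\qquad\Delta:=(\tilde\rho_x-\rho_x)_+,\qquad J:=\rho_x^{1/2}(\rho_x+\Delta)^{-1/2},$$
with the inverse taken on the support. Then $J$ is a contraction and $J\tilde\rho_xJ^*\le\rho_x$. With $\operatorname{Re}J:=(J+J^*)/2$,
$$\operatorname{Tr}[(\mathbb 1-\operatorname{Re}J)\tilde\rho_x]\le\operatorname{Tr}[(\mathbb 1-\operatorname{Re}J)(\rho_x+\Delta)]\le\operatorname{Tr}\Delta=\epsilon_x/2 .$$
So $J$ moves a purification of $\tilde\omega_x$ by at most $\sqrt{\epsilon_x}$, and $\|J\tilde\omega_xJ^*-\tilde\omega_x\|_1\le2\sqrt{\epsilon_x}$.

The operators $\rho_x-J\tilde\rho_xJ^*$ and $\operatorname{Tr}_{B^t}(\tilde\omega_x-J\tilde\omega_xJ^*)$ are positive semi-definite and have the same trace, which is at most $2\sqrt{\epsilon_x}$. If this trace is non-zero, divide their tensor product by it and add the result to $J\tilde\omega_xJ^*$. We obtain a state $\omega_x$ with the required marginals and $\|\omega_x-\tilde\omega_x\|_1\le4\sqrt{\epsilon_x}$.

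Every quantity in the lemma is a combination of entropies not involving $B^t$ and conditional entropies of $B^t$. The former are unchanged by the correction. The latter change by $\mathrm o(t)$, by Proposition 2.3 and because $\mathbb E\sqrt{\epsilon_x}\to0$. ∎

**Proof of Lemma 2.6.** Fix $\epsilon>0$. Let $\omega$ be the average state, and let $\omega_x$ be the product state for the input sequence $x$. Let $\Pi$ project onto the eigenspaces of $\omega^{\otimes t}$ with eigenvalue at least $2^{-t(\mathrm S(C)+\epsilon)}$. Let $\Pi_x$ project onto the eigenspaces of $\omega_x$ with eigenvalue at most $2^{-t(\mathrm S(C|X)-\epsilon)}$.

By the weak law of large numbers and the gentle measurement lemma, the operators $\omega'_x:=\Pi\Pi_x\omega_x\Pi_x\Pi$ satisfy $\mathbb E\|\omega'_x-\omega_x\|_1\to0$. Moreover, $\operatorname{Tr}(\omega_x'^2)\le2^{-t(\mathrm S(C|X)-\epsilon)}$.

Take $|M|:=\lceil2^{t(Q+2\epsilon)}\rceil$ and $|E_B|:=\lceil2^{tE}\rceil$. Since $Q+E=\mathrm S(C)$, the range of $\Pi$ embeds in $ME_B$. For a Haar-random unitary operator $V$ on $ME_B$, the decoupling theorem [1] gives
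$$
\mathbb E_V\Big\|\operatorname{Tr}_M(V\omega'_xV^*)-(\operatorname{Tr}\omega'_x)\frac{\mathbb 1}{|E_B|}\Big\|_1^2\le\frac{2|E_B|}{|M|}\operatorname{Tr}(\omega_x'^2)=\mathrm O(2^{-\epsilon t}),
$$
where we used $E-Q=\mathrm S(C|X)$. Fix a $V$ for which this bound holds on average over $x$.

By the Uhlmann theorem, Alice can act on her half of a maximally entangled state so that $ME_B$ is in a state close to $V\omega'_xV^*$, with average error tending to zero. She sends $M$, and Bob undoes $V$ and the embedding. Letting $\epsilon\to0$ sufficiently slowly proves the lemma. ∎

The last claim compares a Haar-random observable with a Gaussian one. The use of conditional expectation for such comparisons is classical; see Ref. [18].

**Lemma A.1.** *Let $m\ge2$, and let $H$, $U$, and $\mathbf G$ be as in Lemma 3.2 and its proof. For every convex function $\varphi$ on Hermitian matrices, $\mathbb E\,\varphi(H_U)\le\mathbb E\,\varphi(3\mathbf G)$.*

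**Proof.** Let $\gamma_1\ge\dots\ge\gamma_m$ be the expectations of the ordered eigenvalues of $\mathbf G$, and let $s_j:=\gamma_1+\dots+\gamma_j$. The sequence $(s_j)$ is concave, with $s_0=s_m=0$. Since $\mathbf G$ and $-\mathbf G$ have the same distribution, $s_j=s_{m-j}$.

Let $d:=\lfloor m/2\rfloor$, and let $A$ be the block of $\mathbf G$ in rows $1,\dots,d$ and columns $d+1,\dots,2d$. Let $V$ be the unitary factor in the polar decomposition of $A$. Apply the Ky Fan principle to the rank-$d$ projection
$$\frac12\begin{pmatrix}\mathbb 1&V\\V^*&\mathbb 1\end{pmatrix}$$
on the first $2d$ coordinates. The diagonal blocks of $\mathbf G$ have mean zero, so this gives $s_d\ge\mathbb E\|A\|_1$.

The entries of $A$ are independent complex Gaussians of variance $1/m$. Thus $\mathbb E\operatorname{Tr}(AA^*)=d^2/m$ and $\mathbb E\operatorname{Tr}[(AA^*)^2]=2d^3/m^2$. By the Hölder inequality,
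$$\mathbb E\|A\|_1\ge\frac{(d^2/m)^{3/2}}{(2d^3/m^2)^{1/2}}=d\sqrt{\frac d{2m}}\ge\frac d3 .$$
Concavity and symmetry now give $3s_j\ge\min\{j,m-j\}$ for all $j$.

The operator $H$ is traceless and has norm at most $1$, so the sum of its $j$ largest eigenvalues is at most $\min\{j,m-j\}$. Its spectrum is therefore majorized by $3\gamma$, and $H$ is a convex combination of unitary conjugates of $3\operatorname{diag}(\gamma)$. Hence
$$\mathbb E\,\varphi(H_U)\le\mathbb E\,\varphi\big(3U\operatorname{diag}(\gamma)U^*\big).$$
Finally, $\mathbf G$ has the same distribution as the diagonal matrix of its ordered eigenvalues, conjugated by an independent Haar-random $U$. The Jensen inequality, applied conditionally on $U$, bounds the right-hand side by $\mathbb E\,\varphi(3\mathbf G)$. ∎
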